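\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\G{{\cal G}}
\def\R{\mathbb{R}}

\begin{document}

\title{\bf Exact Bayesian precision matrix estimation for coloured graphical Gaussian models: from trees to bipartite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf ABSTRACT}: The coloured $G$-Wishart is the conjugate prior for graphical Gaussian models with equality constraints on the precision matrix. \citet{MLG} computed its normalizing constant for trees with vertices of different colours and edges of one colour, and found elementary expressions when the shape parameter $\delta$ is $1$ or $3$. The general classes of coloured graphs for which closed forms have been obtained since then consist of decomposable graphs.

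We first give a finite formula for the normalizing constant, and hence for the prior and posterior means, for every odd $\delta$ and every graph with vertices of different colours in which each edge colour class is a cut. This covers all bipartite graphs with one edge colour, all edge colourings of trees, and grids with one colour in each direction. We also obtain an exact sampling method, a convergent series for every $\delta>0$, and an extension to certain vertex symmetries.

Second, we prove that when the vertices have different colours, no other edge colouring and no other $\delta$ leads to a formula of this type. In particular, with one edge colour, the normalizing constant is a rational function of the off-diagonal hyperparameter if and only if $\delta$ is odd and the graph is bipartite.

\section{Introduction}
Let $G=(V,E)$ be an undirected graph with $V=\{1,\ldots,p\}$. A centred Gaussian vector is Markov with respect to $G$ when its precision matrix $K$ satisfies $K_{ij}=0$ for all non-adjacent $i\neq j$. In the RCON models of \citet{HL}, the vertices and edges of $G$ are coloured, and entries of $K$ with the same colour are required to be equal. Write $\G$ for the coloured graph and $P_\G$ for the cone of positive definite matrices satisfying these constraints. The conjugate prior of \citet{DY}, known here as the coloured $G$-Wishart or $CG$-Wishart, has normalizing constant
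\begin{equation}\label{I}
I_\G(\delta,D)=\int_{P_\G}|K|^{\delta/2-1}e^{-\frac12\langle K,D\rangle}\,dK ,
\end{equation}
where $|K|$ is the determinant and $\langle K,D\rangle=\tr (KD)$. Posterior means are logarithmic derivatives of this integral, and marginal likelihoods are ratios of its values.

\citet{MLG} proposed a Metropolis--Hastings sampler for the $CG$-Wishart and computed \eqref{I} for certain trees and for two small decomposable graphs. Their Theorem 4.1 treats an arbitrary tree with vertices of different colours and edges of the same colour. It expresses $I_\G$ as an integral of a product of Bessel functions, which is then evaluated for $\delta=1$ and $\delta=3$. The proof relies on the fact that the Cholesky decomposition on a tree creates no new non-zero entries.

Later formulas rest on algebraic structure in $P_\G$. \citet{GIKM} treated complete graphs coloured by a permutation group. The most general result known to us is that of \citet{CGIK}, who give a product formula for colour elimination-regular graphs. All of these graphs are decomposable. For non-decomposable graphs without colours, \citet{ULR} obtained multiple series and \citet{WMK} obtained Fourier integrals. The first of these two papers singles out grids as an important class for which better formulas are needed.

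In this paper we show that the elementary formulas of \citet{MLG} do not depend on decomposability, and we determine how far they extend. For example, let $G$ be any bipartite graph with vertices of different colours and edges of one colour. Put $S=\sum_{(i,j)\in E}\sqrt{D_{ii}D_{jj}}$ and $B=\sum_{(i,j)\in E}D_{ij}$. For the customary value $\delta=3$ we obtain
\[
I_\G(3,D)=(2\pi)^{p/2}\prod_{i=1}^pD_{ii}^{-3/2}\sum_{T}|T|!\left[\frac1{(S-B)^{|T|+1}}+\frac1{(S+B)^{|T|+1}}\right]\prod_{(i,j)\in T}\sqrt{D_{ii}D_{jj}},
\]
where $T$ runs over the forests of $G$, that is, the subsets of $E$ containing no cycle. Theorem \ref{main} gives such a formula for every odd $\delta$ and every edge colouring whose classes are cuts. Theorem \ref{converse} shows that both conditions are necessary.

Our starting point is an integral discovered by \citet{STZ} in the study of reinforced random processes. It integrates out the diagonal of $K$ when $\delta=1$ and the off-diagonal entries are fixed and non-positive. \citet{LW} proved it by induction with Schur complements, and treated every $\delta$ on trees. For odd $\delta\geq3$, the analogous integral is, in other coordinates, the partition function of a supersymmetric hyperbolic sigma model. Its polynomial structure was observed by \citet{Cr}, and its relation with forests for $\delta=3$ is found in \citet{CJSSS}, \citet{Cr} and \citet{BCHS}. We do not claim these facts as new, but we prove them directly in the form that we need. Our contribution is to identify the coloured graphs on which they determine the whole integral \eqref{I}, to derive the resulting formulas and algorithms, and to prove the converse. The converse requires the analysis of sign patterns to which these earlier results do not apply.

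Notation is set in Section 2. In Section 3 we integrate out the diagonal and obtain the sampling method. The formulas and the converse are stated in Section 4. In Section 5 we discuss the computation of the posterior mean.

\section{Preliminaries}
Except in Section \ref{vertex}, the vertices of $\G$ have different colours. The edge set is non-empty and is partitioned into colour classes $E_1,\ldots,E_l$. Sums over edges count each edge once. An element $K$ of $P_\G$ is described by its diagonal and by $b\in\R^l$, where $K_{ij}=b_c$ for $(i,j)\in E_c$. In \eqref{I}, $dK$ is Lebesgue measure in these $p+l$ coordinates. Throughout, $\delta>0$ and $D$ is symmetric. When the diagonal of $D$ is positive, we put
\[
a_i=D_{ii},\qquad B_c=\sum_{(i,j)\in E_c}D_{ij},\qquad S_c=S_c(a)=\sum_{(i,j)\in E_c}\sqrt{a_ia_j}.
\]
Then $\langle K,D\rangle=\sum_ia_iK_{ii}+2\sum_cB_cb_c$, so $I_\G$ depends on $D$ only through $a$ and $B=(B_1,\ldots,B_l)$. We will often assume that
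\begin{equation}\label{cond}
a_i>0\quad(i=1,\ldots,p),\qquad \rho:=\max_c|B_c|/S_c<1 .
\end{equation}
Every positive definite $D$ satisfies \eqref{cond}.

A \emph{cut} of $G$ is the set of edges having exactly one end in some given $A\subset V$. It is classical that a set of edges is a cut if and only if every cycle contains an even number of its elements \citep{Ha}. We say that $\G$ has a \emph{cut colouring} if each $E_c$ is a cut. The following are cut colourings:
\begin{itemize}
\item every edge colouring of a tree;
\item the colouring with a single edge colour, exactly when $G$ is bipartite;
\item the colouring of a rectangular grid, in any dimension, by the directions of the edges;
\item every colouring of a cycle in which each colour is used an even number of times.
\end{itemize}

We will use the Bessel function $K_\nu=K_{-\nu}$, given for $s>0$ by
\begin{equation}\label{bessel}
2K_\nu(s)=\int_{\R}e^{\nu u-s\cosh u}du=s^{-\nu}\int_0^\infty y^{\nu-1}e^{-\frac12(y+s^2/y)}dy .
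\end{equation}
It satisfies $K_\nu(s)\sim\sqrt{\pi/(2s)}\,e^{-s}$ as $s\to\infty$. For an integer $j$ of either sign, let
\begin{equation}\label{phi}
\varphi_j(s)=\frac1{\sqrt{2\pi}}\int_0^\infty y^{j-1/2}e^{-(y-s)^2/(2y)}dy=\sqrt{2/\pi}\;e^ss^{j+1/2}K_{j+1/2}(s).
\end{equation}
The standard expression for Bessel functions of half-integer order gives
\begin{equation}\label{phi2}
\varphi_j(s)=\sum_{i=0}^j\frac{(2j-i)!}{i!\,(j-i)!\,2^{j-i}}\,s^i\quad(j\geq0),\qquad
\varphi_j(s)=s^{2j+1}\varphi_{-j-1}(s)\quad(j<0).
\end{equation}
Thus $\varphi_0=1$, $\varphi_1(s)=1+s$, and $\varphi_j(s)=O(s^j)$ as $s\to\infty$ for every $j$. Finally, we write
\[
\gamma_\delta=2^{\delta/2}\Gamma(\delta/2),\qquad\mbox{so that}\qquad\gamma_{2m+1}=\sqrt{2\pi}\,(2m-1)!!,
\]
with the convention $(-1)!!=1$.

\section{The coloured $G$-Wishart distribution: an exact sampling method}
\subsection{The integral over the diagonal}
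Let $W$ be a real symmetric $p\times p$ matrix with zero diagonal, and let $\|W\|=\sum_{i<j}|W_{ij}|$. We write $W\geq0$ when all entries of $W$ are non-negative. Let $C_W$ be the set of $x\in\R^p$ for which $\diag(x)-W$ is positive definite, and define
\begin{equation}\label{Z}
Z_\delta(W)=\gamma_\delta^{-p}\int_{C_W}|\diag(x)-W|^{\delta/2-1}e^{-\frac12\sum_ix_i}dx .
\end{equation}
For $p=1$ we have $Z_\delta=1$. The value of $Z_\delta(W)$ is unchanged by a permutation of the indices. It is also unchanged by a \emph{switching}, that is, a change of sign of the rows and columns indexed by a subset of $V$. For $a\in(0,\infty)^p$, taking the $a_ix_i$ as new variables gives
\begin{equation}\label{scale}
\int_{C_W}|\diag(x)-W|^{\delta/2-1}e^{-\frac12\sum_ia_ix_i}dx=\gamma_\delta^p\prod_ia_i^{-\delta/2}\;Z_\delta\big((W_{ij}\sqrt{a_ia_j})_{i,j}\big).
\end{equation}

For $p\geq2$, let $u=(W_{1j})_{j\geq2}$, and let $W'$ be $W$ without its first row and column. For $y>0$, let $W'(y)$ be the matrix with zero diagonal and off-diagonal entries $W_{ij}+u_iu_j/y$, where $i,j\geq2$.

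\begin{lemma}\label{basic}
For $p\geq 2$,
\begin{equation}\label{rec}
Z_\delta(W)=\gamma_\delta^{-1}\int_0^\infty y^{\delta/2-1}\exp\Big\{-\frac y2-\frac{\sum_ju_j^2}{2y}\Big\}Z_\delta(W'(y))\,dy .
\end{equation}
The function $Z_\delta$ is continuous, takes its values in $(0,1]$, and is unchanged when a zero row and the corresponding column are deleted. For $0<\eta<1$,
\begin{equation}\label{decay}
Z_\delta(W)\leq\eta^{-p\delta/2}e^{-(1-\eta)\max_{i,j}|W_{ij}|}.
\end{equation}
If $W\geq0$, the maximum in \eqref{decay} can be replaced by $\|W\|$.
\end{lemma}
\begin{proof}
Put $y=x_1$ and $x_j'=x_j-u_j^2/y$ for $j\geq2$. This change of variables has Jacobian one, and the Schur complement of the first entry of $\diag(x)-W$ is $\diag(x')-W'(y)$. This proves \eqref{rec}. Continuity and the bounds $0<Z_\delta\leq1$ follow by induction and dominated convergence. If $u=0$, then \eqref{rec} gives $Z_\delta(W)=Z_\delta(W')$.

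On $C_W$ we have $\sum_kx_k\geq x_i+x_j>2|W_{ij}|$ for $i\neq j$. If $W\geq0$, evaluating the quadratic form at $(1,\ldots,1)$ gives $\sum_kx_k>2\|W\|$. Use these bounds on the factor $\exp\{-\frac12(1-\eta)\sum_kx_k\}$ of the integrand of \eqref{Z}. By \eqref{scale}, what remains is $\eta^{-p\delta/2}Z_\delta(\eta W)\leq\eta^{-p\delta/2}$.
\end{proof}

The next proposition collects the facts credited in the introduction. The identity $F_0=1$ is the integral of \citet{STZ}.

\begin{proposition}\label{poly}
Let $\delta=2m+1$, where $m\geq0$ is an integer. For $W\geq0$ we have $Z_\delta(W)=e^{-\|W\|}F_m(W)$, where $F_m$ is the polynomial in $(W_{ij})_{i<j}$ given by
\begin{equation}\label{Fm}
F_m(W)=\frac{e^{\|W\|}}{((2m-1)!!)^p}\,\Big|\diag\Big(-2\frac{\partial}{\partial a}\Big)-W\Big|^m\left[\prod_ia_i^{-1/2}\,e^{-\sum_{i<j}W_{ij}\sqrt{a_ia_j}}\right]_{a=(1,\ldots,1)} .
\end{equation}
If $s=\sum_ju_j>0$ and $Q_u=\sum_{2\leq i<j}u_iu_j\,\partial/\partial W_{ij}$, then
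\begin{equation}\label{Frec}
F_m(W)=\frac1{(2m-1)!!}\sum_{r\geq0}\frac{\varphi_{m-r}(s)}{r!}\,Q_u^rF_m(W').
\end{equation}
The degree of $F_m$ is at most $m$ in each variable, and its total degree is at most $m(p-1)$. Moreover, $F_0=1$ and $F_1(W)=\sum_T\prod_{(i,j)\in T}W_{ij}$, where $T$ runs over the forests on $V$, including the empty one.
\end{proposition}
\begin{proof}
For $W\geq0$, define $F_m(W)=e^{\|W\|}Z_\delta(W)$. We have $W'(y)\geq0$ and
\[
\|W\|=\|W'\|+s,\qquad \|W'(y)\|=\|W'\|+\Big(s^2-\sum_ju_j^2\Big)\Big/(2y).
\]
Hence \eqref{rec} becomes
\begin{equation}\label{Fint}
F_m(W)=\gamma_\delta^{-1}\int_0^\infty y^{m-1/2}e^{-(y-s)^2/(2y)}F_m(W'(y))\,dy .
\end{equation}
The integral in \eqref{phi} with $j=0$ equals $1$ for all $s\geq0$, so $F_0=1$ by induction on $p$. By \eqref{scale}, the bracket in \eqref{Fm} is therefore
\[
(2\pi)^{-p/2}\int_{C_W}|\diag(x)-W|^{-1/2}e^{-\frac12\sum_ia_ix_i}dx .
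\]
The operator $-2\partial/\partial a_i$ multiplies the integrand of this Laplace transform by $x_i$. This proves \eqref{Fm}, whose right-hand side is a polynomial in $W$. Taylor's formula gives the finite sum $F_m(W'(y))=\sum_ry^{-r}Q_u^rF_m(W')/r!$, and inserting it in \eqref{Fint} proves \eqref{Frec}.

For the degree bounds, take all off-diagonal entries of $W$ positive. The operator $Q_u$ has degree at most one in $u_j$, so each term of \eqref{Frec} is $O(u_j^{m-r}u_j^r)$ as $u_j\to\infty$. By symmetry, $F_m$ has degree at most $m$ in each variable. If $W$ is replaced by $tW$ and $t\to\infty$, then by induction on $p$ each term is $O(t^{m-r}\,t^{2r}\,t^{m(p-2)-r})=O(t^{m(p-1)})$. This bounds the total degree.

Finally let $m=1$, replace $u$ by $tu$, and let $t\to0$. By \eqref{phi2}, the terms of \eqref{Frec} with $r\geq1$ are $O(t^2)$. The part of $F_1$ of degree at most one in $u$ is thus $(1+s)F_1(W')$. The forest polynomial has the same property, because this part counts the forests in which vertex $1$ is isolated or is a leaf. By induction and symmetry, the two polynomials agree on every monomial which, viewed as a multigraph on $V$, has a vertex of degree at most one. Both have total degree at most $p-1$, and every multigraph on $V$ with at most $p-1$ edges has such a vertex.
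\end{proof}

We now return to $\G$. For $z\in\R^l$, let $W(a,z)$ be the symmetric matrix with entry $z_c\sqrt{a_ia_j}$ at $(i,j)\in E_c$ and zero elsewhere. By \eqref{scale}, for any edge colouring,
\begin{equation}\label{marg}
I_\G(\delta,D)=\gamma_\delta^p\prod_ia_i^{-\delta/2}\int_{\R^l}Z_\delta(W(a,-b))\,e^{-\sum_cB_cb_c}\,db .
\end{equation}
By \eqref{decay}, this is finite for $B$ near $0$. We write $|b|=(|b_1|,\ldots,|b_l|)$.

\begin{lemma}\label{switch}
If $\G$ has a cut colouring, then for every $b\in\R^l$ a switching transforms $W(a,-b)$ into $W(a,|b|)$. In this case $I_\G(\delta,D)$ is finite for all $\delta>0$ and all $D$ satisfying \eqref{cond}.
\end{lemma}
\begin{proof}
If $E_c$ is the cut defined by $A_c\subset V$, switching on $A_c$ changes the sign of the entries in $E_c$ and of no other edge. Do this for each $c$ with $b_c>0$. Since $\|W(a,|b|)\|=\sum_cS_c|b_c|$, finiteness follows from \eqref{marg} and the last assertion of Lemma \ref{basic}, with $\eta<1-\rho$.
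\end{proof}

\subsection{The sampling algorithm}
Let $K=\Phi^T\Phi$ be the Cholesky decomposition of $K$, with $\Phi$ upper triangular. We use the coordinates $b$ and $y_v=a_v\Phi_{vv}^2$, $v=1,\ldots,p$. Put
\[
W^{(1)}=W(a,|b|),\qquad W^{(v+1)}=(W^{(v)})'(y_v),\qquad s_v=\sum_{j>v}W^{(v)}_{vj},
\]
so that $W^{(v)}$ is indexed by $v,\ldots,p$. We set $F_m=1$ on the empty matrix.

\begin{theorem}\label{sampler}
Let $\G$ have a cut colouring, let $\delta=2m+1$, and assume \eqref{cond}. Under the $CG$-Wishart, the density of $b$ is proportional to
\begin{equation}\label{bdens}
F_m(W(a,|b|))\exp\Big\{-\sum_c(S_c|b_c|+B_cb_c)\Big\}.
\end{equation}
Given $b,y_1,\ldots,y_{v-1}$, the density of $y_v$ is proportional to
\begin{equation}\label{ydens}
y^{m-1/2}e^{-(y-s_v)^2/(2y)}F_m\big((W^{(v)})'(y)\big),\qquad y>0 .
\end{equation}
The diagonal of $K$ is recovered from $a_vK_{vv}=y_v+\sum_{i<v}(W^{(i)}_{iv})^2/y_i$.
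\end{theorem}
\begin{proof}
Formula \eqref{bdens} follows from \eqref{marg}, Lemma \ref{switch} and Proposition \ref{poly}. A switching preserves all principal minors. Hence, given $b$, the vector $x=(a_iK_{ii})_i$ has density proportional to the integrand of $Z_\delta(W^{(1)})$, and the $y_v$ are the successive pivots of $\diag(x)-W^{(1)}$. By the change of variables in Lemma \ref{basic}, $y_1$ has density proportional to the integrand of \eqref{Fint}. Given $y_1$, the vector $x'$ has a law of the same form as that of $x$, with $W^{(2)}$ in place of $W^{(1)}$. Iterating proves the remaining assertions.
\end{proof}

Drawing $b$ and then $y_1,\ldots,y_p$ gives an exact sample without any Markov chain. For $\delta=1$, the $b_c$ are independent asymmetric Laplace variables. Each $y_v$ is then conditionally reciprocal inverse Gaussian, or $\chi^2_1$ if $s_v=0$, as in \citet{STZ} and \citet{LW}. One draw costs $O(p^3)$ operations, whatever the graph. For larger odd $\delta$, the successive univariate densities are explicit once $F_m$ is known, and can be sampled by inversion.

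\section{The exact normalizing constant and expected value of $K$}
\subsection{The mean of the $CG$-Wishart}
In the interior of the set of $D$ for which \eqref{I} is finite, differentiation under the integral sign gives
\begin{equation}\label{mean}
E(K_{ii})=-2\frac{\partial\log I_\G}{\partial a_i},\qquad E(b_c)=-\frac{\partial\log I_\G}{\partial B_c}.
\end{equation}
It is therefore enough to compute $I_\G$. We denote by $P_\G^*$ the dual cone, taken here as the set of all symmetric $D$ such that $\langle K,D\rangle>0$ for every non-zero $K$ in the closure of $P_\G$. The results of this section are proved in the Appendix.

\subsection{Graphs with a cut colouring}
We begin with the dual cone, which \citet{MLG} determined for trees with one edge colour.

\begin{proposition}\label{dual}
If $\G$ has a cut colouring, then $P_\G^*$ is the set of $D$ satisfying \eqref{cond}.
\end{proposition}

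For $\delta=2m+1$ and $k=(k_1,\ldots,k_l)$, define $C_k(a)$ by
\[
F_m(W(a,z))=\sum_kC_k(a)\,z_1^{k_1}\cdots z_l^{k_l}.
\]
By Proposition \ref{poly}, $C_k(a)$ is a polynomial in $\sqrt{a_1},\ldots,\sqrt{a_p}$ with rational coefficients, and it vanishes when $\sum_ck_c>m(p-1)$.

\begin{theorem}\label{main}
Let $\G$ have a cut colouring, let $\delta=2m+1$, and let $D$ have a positive diagonal. Then $I_\G(\delta,D)$ is finite if and only if $D\in P_\G^*$, and in that case
\begin{equation}\label{formula}
I_\G(\delta,D)=\gamma_\delta^p\prod_{i=1}^pa_i^{-\delta/2}\sum_kC_k(a)\prod_{c=1}^lk_c!\left[\frac1{(S_c-B_c)^{k_c+1}}+\frac1{(S_c+B_c)^{k_c+1}}\right].
\end{equation}
For $\delta=1$, this is
\begin{equation}\label{one}
I_\G(1,D)=(2\pi)^{p/2}\prod_{i=1}^pa_i^{-1/2}\prod_{c=1}^l\frac{2S_c}{S_c^2-B_c^2}.
\end{equation}
For $\delta=3$, we have $\gamma_3=\sqrt{2\pi}$, and $C_k(a)$ is the sum of $\prod_{(i,j)\in T}\sqrt{a_ia_j}$ over the forests $T$ of $G$ having $k_c$ edges of colour $c$ for each $c$.
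\end{theorem}

On a tree every set of edges is a forest. With $l=1$ and $\delta=3$, the $C_k$ are then the elementary symmetric functions of the $\sqrt{a_ia_j}$, and we recover the two elementary formulas in Theorem 4.1 of \citet{MLG}. (In their statement, square roots are missing for $\delta=1$; for $\delta=3$, the factor $2^{p/2-1}$ should be $2^{p/2}$ and the two brackets should be added.)

\subsection{The converse}
As a function of $B$, the expression \eqref{formula} is rational, and its denominator is a product of polynomials in one variable. This property characterizes the hypotheses of Theorem \ref{main}.

\begin{theorem}\label{converse}
Let $\G$ have vertices of different colours and an arbitrary edge colouring, and let $\delta>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] The parameter $\delta$ is an odd integer and $\G$ has a cut colouring.
\item[(ii)] For every $a\in(0,\infty)^p$ there are non-zero polynomials $P,q_1,\ldots,q_l$, possibly depending on $a$, such that for all $B$ near $0$
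\begin{equation}\label{rat}
q_1(B_1)\cdots q_l(B_l)\,I_\G(\delta,D)=P(B).
\end{equation}
\end{enumerate}
If (i) fails, then for almost every $a$ no identity \eqref{rat} holds. In particular, with one edge colour, $I_\G(\delta,D)$ is a rational function of $B$ for every $a$ if and only if $\delta$ is odd and $G$ is bipartite.
\end{theorem}

For $l>1$, the condition on the denominator cannot be omitted. On the complete graph with four vertices and no symmetry, $I_\G(\delta,D)$ is proportional to $|D|^{-(\delta+3)/2}$, which is rational for odd $\delta$.

\subsection{Other values of $\delta$}
The values at odd $\delta$ determine all the others through Newton's interpolation series.

\begin{theorem}\label{series}
Let $\G$ have a cut colouring and let $D\in P_\G^*$. Put
\[
H=\Big(\frac{2}{p(1-\rho)}\Big)^p\prod_ia_i^{-1},\qquad J(\delta)=\frac{I_\G(\delta,D)}{H^{(\delta-1)/2}\,\Gamma(p\delta/2+l)} .
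\]
Then for every real $\delta>0$,
\[
J(\delta)=\sum_{r=0}^\infty\binom{(\delta-1)/2}{r}\sum_{m=0}^r(-1)^{r-m}\binom rmJ(2m+1).
\]
The series in $r$ converges absolutely, and each $J(2m+1)$ is given by \eqref{formula}.
\end{theorem}

\subsection{Arbitrary graphs and edge colourings}
Let $I^-_\G(\delta,D)$ be the integral \eqref{I} restricted to matrices with non-positive off-diagonal entries. When all edges have different colours, this is the normalizing constant of the truncated $G$-Wishart prior used in disease mapping by \citet{SWD}.

\begin{theorem}\label{any}
Let $\G$ have vertices of different colours and an arbitrary edge colouring. Let $\delta=2m+1$ and assume \eqref{cond}. Then
\[
I_\G^-(\delta,D)=\gamma_\delta^p\prod_{i=1}^pa_i^{-\delta/2}\sum_kC_k(a)\prod_{c=1}^l\frac{k_c!}{(S_c-B_c)^{k_c+1}} .
\]
If $\delta\geq3$, then $I_\G(\delta,D)$ is at least the right-hand side of \eqref{formula}, with equality if and only if $\G$ has a cut colouring.
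\end{theorem}

\subsection{Graphs with vertex symmetries}\label{vertex}
Suppose now that $q$ variables are observed at each vertex of $G$. Let $A_0=I_q,A_1,\ldots,A_d$ form a symmetric association scheme. That is, they are non-zero symmetric $q\times q$ matrices of zeros and ones, their sum is the matrix of ones, and their span is closed under multiplication. Such algebras are used for a single vertex class by \citet{CGIK}. The span has a basis of mutually orthogonal projections $P_0,\ldots,P_d$ with sum $I_q$. Let $\mu_j$ be the rank of $P_j$, and write $A_h=\sum_j\Lambda_{jh}P_j$.

Let $\widetilde\G$ be the coloured graph on $pq$ vertices whose precision matrices have $q\times q$ blocks
\[
K_{[ii]}=\sum_{h=0}^dx_{ih}A_h,\qquad K_{[ii']}=b_cI_q\quad\mbox{for }(i,i')\in E_c,
\]
and zero blocks elsewhere. It has $p$ vertex classes of size $q$, and $dK=dx\,db$. For a symmetric $D$ of order $pq$, put
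\[
\delta_j=2+\mu_j(\delta-2),\quad a_i^{(j)}=\tr(P_jD_{[ii]}),\quad \widetilde B_c=\sum_{(i,i')\in E_c}\tr D_{[ii']},\quad \widetilde S_c=\sum_jS_c(a^{(j)}).
\]

\begin{theorem}\label{sym}
Let $\G$ have a cut colouring. Suppose that each $\delta_j=2m_j+1$ is a positive odd integer, that all $a_i^{(j)}>0$, and that $|\widetilde B_c|<\widetilde S_c$ for all $c$. Define $\widetilde C_k$ by $\prod_jF_{m_j}(W(a^{(j)},z))=\sum_k\widetilde C_k\,z_1^{k_1}\cdots z_l^{k_l}$. Then
\[
I_{\widetilde\G}(\delta,D)=\frac{\prod_{i,j}\gamma_{\delta_j}(a_i^{(j)})^{-\delta_j/2}}{|\det\Lambda|^{p}}\sum_k\widetilde C_k\prod_{c=1}^lk_c!\left[\frac1{(\widetilde S_c-\widetilde B_c)^{k_c+1}}+\frac1{(\widetilde S_c+\widetilde B_c)^{k_c+1}}\right].
\]
\end{theorem}

For exchangeable variables we have $d=1$ and $(\mu_0,\mu_1)=(1,q-1)$. The theorem then applies for every even $q$ and every odd $\delta\geq3$. Paired observations on a grid are an example.

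\section{The computation of the posterior mean}
Given $n$ observations with sample covariance matrix $U$, the posterior is the $CG$-Wishart with parameters $\delta+n$ and $D+nU$. When $\delta+n$ is odd, Theorem \ref{main} and \eqref{mean} give the posterior mean exactly. Since $n$ may be large, the cost of the formula as a function of the shape parameter matters.

\begin{proposition}\label{cost}
Fix $l$ and $\tau$. Suppose that $G$ is contained in a given decomposable graph on $V$ whose cliques have at most $\tau+1$ vertices. Then the $C_k(a)$ and their first derivatives can be computed from $\sqrt{a_1},\ldots,\sqrt{a_p}$ in a number of arithmetic operations polynomial in $p$ and $m$.
\end{proposition}
\begin{proof}
Give the added edges an extra colour. The polynomial $F_m(W(a,z))$ then has $l+1$ variables and degree at most $m(p-1)$, and we need its coefficients at $z_{l+1}=0$. By interpolation, it suffices to evaluate $F_m$ at a matrix $W^0$ which is positive on the edges of the decomposable graph and zero elsewhere.

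Number the vertices by a perfect elimination ordering, so that the later neighbours of $v$ form a complete set $N_v$ of size at most $\tau$. Let $F^{(v)}$ be $F_m$ on the vertices $v,\ldots,p$, with the variables outside the decomposable graph set to zero. By \eqref{Frec},
\[
F^{(v)}=T_v(u,\partial)F^{(v+1)},\qquad u=(W_{vj})_{j\in N_v}.
\]
Here $T_v$ is a polynomial in the operators $\partial_{ij}=\partial/\partial W_{ij}$ with $i,j\in N_v$, and its coefficients are explicit rational functions of $u$, regular for positive $u$. If $N_v$ is empty, $T_v=1$. By the degree bound in Proposition \ref{poly}, we may set $\partial_{ij}^{m+1}=0$.

We maintain an identity $F^{(1)}(W^0)=(M_1\cdots M_rF^{(v)})(W^0)$, starting with $v=1$ and $r=0$. Each $M_h$ is a differential operator with constant coefficients. It is attached to a complete subset of $\{v,\ldots,p\}$ and involves only pairs in that subset. To pass from $v$ to $v+1$, multiply together the operators whose subsets contain $v$. These subsets lie in $\{v\}\cup N_v$. In the product, replace each monomial $\partial_u^\alpha\partial^\beta$, where $\partial^\beta$ involves only pairs in $N_v$, by $(\partial_u^\alpha T_v)(u^0,\partial)\,\partial^\beta$. The result is one operator attached to $N_v$, and the identity is preserved. The process ends with $F^{(p)}=1$.

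Each step is a computation with truncated power series in at most $\tau(\tau+1)/2$ variables, of degree at most $m$ in each. Its cost is polynomial in $p$ and $m$. Applying the chain rule to each operation gives the derivatives.
\end{proof}

For a cycle of length $p$ with edge weights $w_1,\ldots,w_p$, we show in the Appendix that, with $\delta=2m+1$,
\begin{equation}\label{cyclepoly}
F_m(W)=\frac1{((2m-1)!!)^p}\sum_{j=0}^m(-1)^j\,\frac{\delta-2j}{\delta}\binom\delta j\prod_{i=1}^pw_i^j\,\varphi_{m-j}(w_i).
\end{equation}
This applies, for instance, to the cycle of length $20$ with distinct vertex colours and two alternating edge colours. For coloured cycles of that length, \citet{MLG} had no exact value with which to compare their simulations.

For $\delta=1$ and any cut colouring, \eqref{mean} and \eqref{one} give
\[
E(b_c)=\frac{-2B_c}{S_c^2-B_c^2},\qquad
E(K_{ii})=\frac1{a_i}+\sum_{c=1}^l\frac{S_c^2+B_c^2}{S_c(S_c^2-B_c^2)}\sum_{j:(i,j)\in E_c}\sqrt{\frac{a_j}{a_i}} .
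\]
As a check, the tree on seven vertices in Appendix 2 of \citet{MLG} has $S_1\approx44.6405$ and $B_1=12$. We find $E(b_1)\approx-0.01298$, $E(K_{11})\approx1.12945$ and $E(K_{22})\approx0.59154$. The values reported there are $-0.0129$, $1.1294$ and $0.5915$.
\medskip

{\it Remark 1.} Some restriction on $G$ is to be expected in Proposition \ref{cost}. For $\delta=3$ and $a=(1,\ldots,1)$, the sum of the $C_k(a)$ is the number of forests of $G$. Computing this number is $\#$P-hard even for bipartite graphs \citep{VW}.
\medskip

{\it Remark 2.} Our results do not give \eqref{I} for every coloured graph. Vertex symmetries are covered only as in Theorem \ref{sym}. For an edge colouring which is not a cut colouring, such as the alternating colouring of the cycle of length $30$, we obtain only the truncated constant and the lower bound of Theorem \ref{any}. Theorem \ref{converse} excludes formulas of the type \eqref{rat} in that case, but not expressions of other kinds.

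\appendix
\section*{Appendix}
\subsection*{Proofs of Section 4}

\begin{proof}[Proof of Proposition \ref{dual}]
Assume \eqref{cond} and let $K$ be in the closure of $P_\G$. By Lemma \ref{switch}, the matrix $\diag(a_iK_{ii})-W(a,|b|)$ is positive semidefinite. Its quadratic form at $(1,\ldots,1)$ gives $\sum_ia_iK_{ii}\geq2\sum_cS_c|b_c|$. Hence
\begin{equation}\label{trace}
\langle K,D\rangle\geq(1-\rho)\sum_ia_iK_{ii},
\end{equation}
which is positive if $K\neq0$.

Conversely, let $D\in P_\G^*$ and let $e_1,\ldots,e_p$ be the standard basis. Taking $K=e_ie_i^T$ gives $a_i>0$. Fix a colour $c$ and a sign, and take
\[
K=\sum_{(i,j)\in E_c}r_{ij}r_{ij}^T,\qquad r_{ij}=(a_j/a_i)^{1/4}e_i\pm(a_i/a_j)^{1/4}e_j .
\]
This matrix is positive semidefinite and satisfies the colour constraints, so it lies in the closure of $P_\G$. Since $\langle K,D\rangle=2(S_c\pm B_c)$, we obtain $|B_c|<S_c$.
\end{proof}

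\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{switch} and Proposition \ref{poly}, the integrand of \eqref{marg} is
\[
\sum_kC_k(a)\prod_c|b_c|^{k_c}e^{-S_c|b_c|-B_cb_c}.
\]
If $|B_c|<S_c$, then
\[
\int_\R|t|^{k_c}e^{-S_c|t|-B_ct}dt=k_c!\left[(S_c-B_c)^{-k_c-1}+(S_c+B_c)^{-k_c-1}\right],
\]
and \eqref{formula} follows. The two special cases come from the expressions of $F_0$ and $F_1$.

Suppose that $|B_c|\geq S_c$ for some $c$, and fix the other coordinates of $b$. On one of the half-lines $b_c>0$ and $b_c<0$, the factor $e^{-S_c|b_c|-B_cb_c}$ is at least $1$. The polynomial factor is positive there because $Z_\delta>0$. The integral is therefore infinite.
\end{proof}

For the converse we need to know $Z_\delta$ on a cycle whose signs cannot be removed by switching. Let $g\geq3$, and let $W$ be a $g\times g$ matrix supported on the cycle $1,2,\ldots,g,1$. With indices taken modulo $g$, put $w_i=|W_{i,i+1}|>0$ and $\omega=\prod_iw_i$, and let $\varepsilon=\pm1$ be the sign of $\prod_iW_{i,i+1}$. Define
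\[
R(\lambda)=\int_{v_1+\cdots+v_g=0}\exp\Big\{-\sum_{i=1}^gw_i\cosh(v_i+\lambda/g)\Big\}\,dv_1\cdots dv_{g-1}.
\]
For real $v,\theta$ we have $\operatorname{Re}\cosh(v+{\rm i}\theta)=\cosh v\cos\theta$. Hence $R$ is analytic in the strip $|\operatorname{Im}\lambda|<g\pi/2$. On the real line, $R$ is the convolution of the $g$ even functions $e^{-w_i\cosh(\cdot)}$.
\medskip

\noindent{\bf Lemma A1.} {\it For every $\delta>0$,
\begin{align}
\gamma_\delta^g\,\omega^{-\delta/2}Z_\delta(W)={}&\int_0^\infty(2\cosh\lambda-2\varepsilon)^{\delta/2-1}\,2\sinh\lambda\;R(\lambda)\,d\lambda\nonumber\\
&+{\bf 1}_{\{\varepsilon=-1\}}\int_0^\pi(2\cos\theta+2)^{\delta/2-1}\,2\sin\theta\;R({\rm i}\theta)\,d\theta ,\label{cycle}
\end{align}
and $R({\rm i}\theta)>0$ for $0\leq\theta<\pi$.}
\medskip

\begin{proof}
After a switching, $W_{i,i+1}=w_i$ for $i<g$ and $W_{g1}=\varepsilon w_g$. For $\zeta\neq0$, let $M(x,\zeta)$ be the matrix $\diag(x)-W$ with its $(g,1)$ and $(1,g)$ entries replaced by $-w_g\zeta$ and $-w_g/\zeta$. In the expansion of its determinant, only the two permutations going round the whole cycle give terms depending on $\zeta$. Hence
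\[
|M(x,\zeta)|=\omega\,(t(x)-\zeta-\zeta^{-1}),
\]
where $t(x)$ does not depend on $\zeta$. This $t$ is the classical discriminant of a periodic Jacobi matrix. We compute its distribution for $t>2$ and then continue analytically.

Let $T$ be the leading block of $M(x,\zeta)$ of order $g-1$, and let $\Delta=|T|$. Then $\omega t(x)=\Delta x_g-\beta$, where $\Delta$ and $\beta$ depend only on $x_1,\ldots,x_{g-1}$. The matrix $M(x,\varepsilon)=\diag(x)-W$ is positive definite if and only if $T$ is positive definite and $t(x)>2\varepsilon$. On the set where $T$ is positive definite, the image of the measure $e^{-\frac12\sum x_i}dx$ under $t$ has density
\[
\psi(t)=\int\frac\omega\Delta\exp\Big\{-\frac12\sum_{i<g}x_i-\frac{\beta+\omega t}{2\Delta}\Big\}dx_1\cdots dx_{g-1},
\]
the integral being over that same set. This density does not depend on $\varepsilon$, and
\begin{equation}\label{psi}
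\gamma_\delta^gZ_\delta(W)=\omega^{\delta/2-1}\int_{2\varepsilon}^\infty(t-2\varepsilon)^{\delta/2-1}\psi(t)\,dt .
\end{equation}
The function $\psi$ is the Laplace transform of a non-zero positive measure on $(0,\infty)$, so it is positive and non-increasing. By Lemma \ref{basic}, \eqref{psi} is finite for $\varepsilon=-1$. Hence $\psi$ is finite on $(-2,\infty)$, and it extends analytically to $\operatorname{Re}t>-2$.

For $u\in\R^g$ with $\lambda=\sum_iu_i>0$, put
\begin{equation}\label{xu}
x_i=w_ie^{u_i}+w_{i-1}e^{-u_{i-1}},\qquad i=1,\ldots,g .
\end{equation}
We claim that this is a bijection onto the set of $x$ for which $M(x,1)$ is positive definite. If \eqref{xu} holds, then $M(x,1)=\sum_iw_ir_ir_i^T$ with $r_i=e^{u_i/2}e_i-e^{-u_i/2}e_{i+1}$. A vector $\xi$ orthogonal to every $r_i$ satisfies $\xi_{i+1}=e^{u_i}\xi_i$ all round the cycle, so it vanishes because $\lambda\neq0$. Thus $M(x,1)$ is positive definite. Moreover, the equations \eqref{xu} say exactly that $M(x,e^\lambda)\xi=0$, where $\xi$ is a positive vector with $\xi_{i+1}/\xi_i=e^{u_i}$ for $i<g$. In particular, $t(x)=2\cosh\lambda$.

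Conversely, let $M(x,1)$ be positive definite. Then $t(x)=2\cosh\lambda$ for a unique $\lambda>0$, and $M(x,e^\lambda)$ is singular. Since $T$ is invertible, the kernel is spanned by the vector $\xi$ with
\[
\xi_g=1,\qquad(\xi_1,\ldots,\xi_{g-1})^T=T^{-1}(w_ge^{-\lambda}e_1+w_{g-1}e_{g-1}).
\]
The matrix $T$ is positive definite and tridiagonal, with negative entries next to the diagonal. By the cofactor formula, all entries of $T^{-1}$ are positive. Hence $\xi$ is positive. It determines $u_1,\ldots,u_{g-1}$, and $\lambda$ then determines $u_g$. This proves the claim.

The Jacobian of \eqref{xu} is $\omega(e^\lambda-e^{-\lambda})$, and $\frac12\sum_ix_i=\sum_iw_i\cosh u_i$. Since $dt=2\sinh\lambda\,d\lambda$, we conclude that
\[
\psi(2\cosh\lambda)=\omega R(\lambda),\qquad\lambda>0 .
\]
Both sides are analytic on a connected neighbourhood of $(0,\infty)\cup{\rm i}[0,\pi)$. Hence $\psi(2\cos\theta)=\omega R({\rm i}\theta)$ for $0\leq\theta<\pi$. Substitution in \eqref{psi} gives \eqref{cycle}.
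\end{proof}

We write $f\asymp h$ when $f/h$ stays between two positive constants.
\medskip

\noindent{\bf Lemma A2.} {\it If $\varepsilon=-1$ and $w_1=\cdots=w_g=n$, then as $n\to\infty$,
\[
Z_\delta(W)\asymp n^{\kappa}e^{-ng\cos(\pi/g)},\qquad\kappa=\frac{(g-2)(\delta-1)-1}2 .
\]}

\begin{proof}
For $0\leq\theta\leq\pi$, rescaling $v$ by $\sqrt n$ shows that $n^{(g-1)/2}e^{ng\cos(\theta/g)}R({\rm i}\theta)$ equals
\[
\int_{\sum v_i=0}\exp\Big\{-n\cos\frac\theta g\sum_i\Big(\cosh\frac{v_i}{\sqrt n}-1\Big)-{\rm i}\,n\sin\frac\theta g\sum_i\sinh\frac{v_i}{\sqrt n}\Big\}dv .
\]
Since $\cos(\theta/g)\geq1/2$, the modulus of the integrand is at most $e^{-\frac14\sum v_i^2}$. Since $\sum_iv_i=0$, we have $n\sum_i\sinh(v_i/\sqrt n)\to0$. By dominated convergence, the integral tends to that of $\exp\{-\frac12\cos(\theta/g)\sum_iv_i^2\}$, uniformly in $\theta$. Therefore
\[
R({\rm i}\theta)\asymp n^{-(g-1)/2}e^{-ng\cos(\theta/g)}\quad\mbox{uniformly on }[0,\pi).
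\]
The function $\cos(\theta/g)$ is strictly decreasing on $[0,\pi]$ and has a non-zero derivative at $\pi$. Near $\pi$, the weight $(2\cos\theta+2)^{\delta/2-1}\sin\theta$ is of order $(\pi-\theta)^{\delta-1}$. The second integral in \eqref{cycle} is thus of exact order $n^{-(g-1)/2-\delta}e^{-ng\cos(\pi/g)}$.

For real $\lambda$, $R(\lambda)$ is at most $e^{-(n-1)g}$ times its value for $n=1$. The first integral in \eqref{cycle} is therefore $O(e^{-ng})$, which is negligible. Multiplying by $\omega^{\delta/2}=n^{g\delta/2}$ gives the exponent $g\delta/2-(g-1)/2-\delta=\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Theorem \ref{main} shows that (i) implies (ii). Let ${\cal A}$ be the set of $a\in(0,\infty)^p$ for which an identity \eqref{rat} holds. We assume that ${\cal A}$ is not a null set and deduce (i).

\emph{Step 1: inversion of the Laplace transform.} Fix $a\in{\cal A}$ and put $f(b)=Z_\delta(W(a,-b))$. By Lemma \ref{basic}, $f$ is continuous and decays exponentially. Hence $L(B)=\int f(b)e^{-\sum B_cb_c}db$ is analytic in a tube around ${\rm i}\R^l$. By \eqref{marg}, after rescaling $P$, the identity $\prod_cq_c(B_c)L(B)=P(B)$ holds throughout this tube. If $q_c$ has a root $\zeta\in{\rm i}\R$, then $P$ vanishes on the hyperplane $B_c=\zeta$, and we can cancel the factor $B_c-\zeta$. So we may assume that no $q_c$ has a root in ${\rm i}\R$.

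Expand $P$ in monomials and use partial fractions in each variable. Then $L$ is a linear combination of products $\prod_cr_c(B_c)$, where each $r_c$ is either $B_c^j$ with $j\geq0$, or $(B_c-\zeta)^{-j}$ with $j\geq1$ and $\operatorname{Re}\zeta\neq0$. On ${\rm i}\R$, a factor of the first kind is the Fourier transform of a distribution supported at $b_c=0$. A factor of the second kind is the Fourier transform of a multiple of $b_c^{j-1}e^{\zeta b_c}$ restricted to a half-line. By uniqueness of the Fourier transform of tempered distributions, $f$ is, on each open orthant, a finite sum of polynomials times exponentials of linear forms.

\emph{Step 2: passage to induced subgraphs.} Fix $z\in\{-1,1\}^l$. For $a\in[0,\infty)^p$ and integers $n\geq1$, put $h_a(n)=Z_\delta(W(a,nz))$. For $a\in{\cal A}$, Step 1 shows that $h_a$ is a finite sum of polynomials times geometric sequences. The Hankel matrix $(h_a(i+j))_{i,j\geq1}$ then has finite rank. Consequently there is an $N$ such that its rank is at most $N$ for all $a$ in a set of positive measure.

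The left-hand side of \eqref{scale} is a Laplace transform in $a$, so each $h_a(n)$ is real analytic in $a\in(0,\infty)^p$. All minors of order $N+1$ of the Hankel matrix therefore vanish on $(0,\infty)^p$. By continuity of $Z_\delta$, they vanish on $[0,\infty)^p$. For each such $a$, the first $N+1$ columns are linearly dependent, so $h_a$ satisfies a linear recurrence with constant coefficients. Thus
\[
\sum_{n\geq1}h_a(n)x^n\quad\mbox{is a rational function of $x$ for every }a\in[0,\infty)^p .
\]
Suppose that $h_a(n)\asymp n^\kappa e^{-\sigma n}$ with $\kappa>-1$. Then this series is of exact order $(e^\sigma-x)^{-\kappa-1}$ as $x\uparrow e^\sigma$, and rationality forces $\kappa$ to be an integer.

\emph{Step 3: an edge.} Let $a$ be the indicator of the two ends of an edge. Deleting zero rows and using \eqref{rec} and \eqref{bessel}, we find
\[
h_a(n)=2\gamma_\delta^{-1}n^{\delta/2}K_{\delta/2}(n)\asymp n^{(\delta-1)/2}e^{-n}.
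\]
By Step 2, $\delta$ is an odd integer.

\emph{Step 4: a cycle.} Suppose that some $E_c$ is not a cut. Take a shortest cycle containing an odd number of edges of $E_c$, and let $g$ be its length. This cycle has no chord, since a chord would split it into two shorter cycles, one of which would have the same property. Let $a$ be the indicator of its vertex set, let $z_c=-1$, and let the other coordinates of $z$ be $1$. After deletion of zero rows, $W(a,nz)$ satisfies the hypotheses of Lemma A2. Since $\delta$ is odd, $(g-2)(\delta-1)$ is a non-negative even integer. So $\kappa\geq-1/2$ and $\kappa$ is not an integer, which contradicts Step 2. Hence $\G$ has a cut colouring.
\end{proof}

\begin{proof}[Proof of Theorem \ref{series}]
Write $K=tK_0$ with $t=\frac12\langle K,D\rangle>0$. Then $dK=t^{p+l-1}dt\,\nu(dK_0)$, where $\nu$ is a measure on $\{K_0\in P_\G:\langle K_0,D\rangle=2\}$ which does not depend on $\delta$. Integration in $t$ gives
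\[
I_\G(\delta,D)=\Gamma(p\delta/2+l)\int|K_0|^{\delta/2-1}\nu(dK_0).
\]
By Hadamard's inequality, the arithmetic--geometric mean inequality and \eqref{trace}, the ratio $\xi=|K_0|/H$ lies in $(0,1]$. With $\alpha=(\delta-1)/2$ and $d\mu=|K_0|^{-1/2}d\nu$, we have $J(\delta)=\int\xi^\alpha d\mu$. By Lemma \ref{switch}, both $J(\delta)$ and the total mass $J(1)$ of $\mu$ are finite.

On $(0,1]$ we have $\xi^\alpha=\sum_r\binom\alpha r(\xi-1)^r$, and the terms with $r>\alpha$ all have the same sign, independently of $\xi$. By monotone convergence, the series can be integrated term by term and the resulting series converges absolutely. It remains to expand $(\xi-1)^r$ and to note that $\int\xi^md\mu=J(2m+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{any}]
On the orthant $b\leq0$ we have $W(a,-b)=W(a,|b|)\geq0$, whatever the colouring. The computation in the proof of Theorem \ref{main}, restricted to this orthant, gives $I^-_\G$.

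That computation also shows that the right-hand side of \eqref{formula} is obtained from \eqref{marg} by replacing $W=W(a,-b)$ with $\overline W=W(a,|b|)$. Let $x\in C_{\overline W}$, and let $N$ and $\overline N$ have entries $W_{ij}/\sqrt{x_ix_j}$ and $|W_{ij}|/\sqrt{x_ix_j}$. By the Perron--Frobenius theorem, the spectral radius of $N$ is at most the largest eigenvalue of $\overline N$, which is less than $1$. So $x\in C_W$, and
\[
\log|\diag(x)-W|-\log|\diag(x)-\overline W|=\sum_{r\geq1}\frac{\tr\overline N^{\,r}-\tr N^r}r .
\]
Expanding the traces over closed walks shows that every term is non-negative. One term is positive if the product of the entries of $W$ along some cycle is negative. For $\delta\geq3$ it follows that $Z_\delta(W)\geq Z_\delta(\overline W)$, with strict inequality when there is such a cycle. If $E_c$ is not a cut, such a cycle exists whenever $b_c>0$ and the other coordinates of $b$ are negative. This is a set of positive measure, so the inequality between the integrals is strict. For a cut colouring, equality is Theorem \ref{main}.
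\end{proof}

\begin{proof}[Proof of Theorem \ref{sym}]
Put $x_i^{(j)}=\sum_h\Lambda_{jh}x_{ih}$. This linear change of variables has Jacobian $|\det\Lambda|^p$. Let $K^{(j)}$ be the $p\times p$ matrix with diagonal $x^{(j)}$, entries $b_c$ on $E_c$, and zeros elsewhere. In an orthonormal basis of $\R^q$ adapted to the $P_j$, the matrix $K$ is the direct sum over $j$ of $\mu_j$ copies of $K^{(j)}$. Thus $K$ is positive definite exactly when all the $K^{(j)}$ are, and
\[
|K|^{\delta/2-1}=\prod_j|K^{(j)}|^{\delta_j/2-1},\qquad
\langle K,D\rangle=\sum_{i,j}a_i^{(j)}x_i^{(j)}+2\sum_c\widetilde B_cb_c .
\]
For fixed $b$, the integral over the $x^{(j)}$ factorizes. By \eqref{scale}, Lemma \ref{switch} and Proposition \ref{poly}, its $j$th factor is
\[
\gamma_{\delta_j}^p\prod_i(a_i^{(j)})^{-\delta_j/2}\;F_{m_j}(W(a^{(j)},|b|))\,e^{-\sum_cS_c(a^{(j)})|b_c|}.
\]
We conclude by integrating over $b$ as in the proof of Theorem \ref{main}.
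\end{proof}

\subsection*{The formula for cycles in Section 5}
\begin{proof}[Proof of \eqref{cyclepoly}]
Take $g=p$ and $\varepsilon=1$ in Lemma A1. For $\delta=2m+1$, the weight in the first integral of \eqref{cycle} is
\[
\frac2\delta\frac d{d\lambda}\Big(2\sinh\frac\lambda2\Big)^\delta=\sum_{j=0}^m(-1)^j\,\frac{\delta-2j}\delta\binom\delta j\,2\cosh\big((m-j+\tfrac12)\lambda\big).
\]
Since $R$ is even, \eqref{bessel} gives $\int_0^\infty2\cosh(\nu\lambda)R(\lambda)d\lambda=\prod_i2K_\nu(w_i)$. By \eqref{phi},
\[
2w^{\delta/2}K_{m-j+1/2}(w)=\sqrt{2\pi}\,e^{-w}w^j\varphi_{m-j}(w),
\]
and \eqref{cyclepoly} follows.
\end{proof}

\end{document}
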